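\documentclass[12pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Strong Mixing of Non-Gaussian Linear Processes and of Autoregressions with Constrained Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the strongly mixing linear processes whose innovations are non-Gaussian, with a smooth density and light tails. The criterion is the one found by Helson and Sarason for Gaussian processes, imposed on the whole transfer function rather than on its modulus. It is also equivalent to rho mixing. The filter can be two-sided, and no rate of decay is required. Among smooth densities, we determine exactly those for which the criterion is valid. For heavier tails, we consider stable autoregressions with absolutely summable coefficients in the ellipsoid $\sum_{k}k^{2\lambda}\varphi_{k}^{2}<\infty$, $0<\lambda<1/2$. All of them are strongly mixing if and only if the tails of the innovations are $O((\sqrt{\ln x}/x)^{1/\lambda})$.

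\textbf{Key Words:} ellipsoid, Hankel operator, Helson--Sarason theorem, maximal correlation, Poincar\'e inequality, strong mixing.
\end{abstract}

\section{Introduction}

Asymptotic theory for time series is often derived under a mixing condition, while the models to which it is applied are specified through a linear filter. When the filter has infinite order, it is hard to pass from one to the other. Sancetta (2017) estimates infinite autoregressive (AR) processes whose coefficients lie in an ellipsoid. He points out that beta mixing, the usual route to empirical process results, does not follow from his assumptions. This raises a basic question: how much do the coefficients need to be constrained for the process to be at least strongly mixing?

For Gaussian processes the answer is classical. Strong mixing is equivalent to rho mixing (Kolmogorov and Rozanov, 1960), and the spectral densities for which it holds were found by Helson and Sarason (1967) and Sarason (1972). Ibragimov and Solev (1969) solved the corresponding problem for beta mixing. Bradley (2005, Section 7) reviews these results. Without normality, even an AR(1) process can fail to be strongly mixing if the innovations are discrete (Andrews, 1984). For innovations with a density, sufficient conditions are due to Gorodetskii (1977), Withers (1981), and Pham and Tran (1985). Doukhan (1994) and Rosenblatt (2000) also treat two-sided filters. These conditions come from bounds in total variation. When the moving average coefficients are of order $k^{-\nu}$, those of the first three papers need at least $\nu>3/2$, however light the tails. We are not aware of a counterpart of the Helson--Sarason theorem for non-Gaussian innovations.

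Here, we prove such a theorem. It differs from the Gaussian one in two ways. First, the phase of the filter matters: it must have the same regularity as the logarithm of the spectral density. Second, the tails of the innovations matter. For a smooth density, the criterion is valid precisely when some Gaussian convolution of the innovation law satisfies a Poincar\'e inequality. In that case every stable AR process with absolutely summable coefficients is rho mixing, and we obtain the exact order of its mixing coefficients.

With heavy tails, absolute summability is not enough, and an ellipsoid supplies the missing constraint. For each exponent $\lambda\in(0,1/2)$, we find the necessary and sufficient condition on the tails under which the whole ellipsoid is strongly mixing. These ellipsoids contain Gaussian processes that are not beta mixing, so bounds in total variation cannot give the result. Our main tool is instead a dimension free bound on the dependence between two sets of linear forms in independent variables (Lemma \ref{L_main}).

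Section \ref{S_results} states the results. Section \ref{S_examples} contains examples, and Section \ref{S_remarks} discusses extensions and what is left open. The proofs are in Section \ref{S_proofs}.

\section{Mixing Criteria\label{S_results}}

We consider the linear process
\begin{equation}
Y_{t}=\sum_{k=-\infty}^{\infty}\psi_{k}\eps_{t-k},\label{E_model}
\end{equation}
with transfer function $\Psi(z)=\sum_{k}\psi_{k}z^{k}$, $|z|=1$. The following holds throughout.

\begin{condition}\label{C_model}
The coefficients are real and $0<\sum_{k}\psi_{k}^{2}<\infty$. The innovations are independent identically distributed (i.i.d.) with law $F$, mean zero and variance one.
\end{condition}

We write $\eps$ for a variable with law $F$, and $Z$ for an independent standard normal. The symbol $\lesssim$ is inequality up to a multiplicative constant, and $\asymp$ means that it holds both ways. For sigma algebras $\mathcal{A}$ and $\mathcal{B}$,
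\[
\alpha(\mathcal{A},\mathcal{B})=\sup_{A\in\mathcal{A},B\in\mathcal{B}}|\Cov(1_{A},1_{B})|,\qquad
\rho(\mathcal{A},\mathcal{B})=\sup_{f\in L_{2}(\mathcal{A}),g\in L_{2}(\mathcal{B})}|\mathrm{Corr}(f,g)|.
\]
When $\mathcal{A}=\sigma(Y_{t}:t\leq0)$ and $\mathcal{B}=\sigma(Y_{t}:t\geq n)$, $n\geq1$, these are denoted by $\alpha(n)$ and $\rho(n)$. The process is strongly mixing if $\alpha(n)\to0$ and rho mixing if $\rho(n)\to0$. We always have $4\alpha(n)\leq\rho(n)$. Define $r(n)$ as $\rho(n)$, but with $f$ and $g$ restricted to linear combinations of the $Y_{t}$'s. The Helson--Sarason theorem says that $r(n)\to0$ if and only if
\begin{equation}
|\Psi|=|q|\exp(u+\tilde{v}),\label{E_HS}
\end{equation}
where $q$ is a polynomial, $u$ and $v$ are real continuous functions on the unit circle, and $\tilde{v}$ is the conjugate function (Hilbert transform) of $v$.

The relevant class in the non-Gaussian case is the set $\mathcal{H}$ of functions
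\begin{equation}
\Psi=z^{m}q\exp(u+\tilde{v}),\label{E_H}
\end{equation}
where $m$ is an integer, $q$ is a non-zero polynomial, and $u$ and $v$ are now \emph{complex} continuous functions. Taking the modulus in (\ref{E_H}) gives (\ref{E_HS}). Any continuous $\Psi$ without zeros on the circle is in $\mathcal{H}$.

We use two conditions on the innovations. The first is about smoothness and the second is about tails.

\begin{condition}\label{C_smooth}
The law $F$ has density $e^{-V}$, where $V$ is twice continuously differentiable on $\mathbb{R}$ and $|V''|\leq\kappa$ for some finite $\kappa>0$.
\end{condition}

A variable $X$ satisfies a Poincar\'e inequality if $\Var(u(X))\leq C\E u'(X)^{2}$ for some finite $C$ and all bounded continuously differentiable $u$.

\begin{condition}\label{C_tail}
For some $R\geq0$, $\eps+RZ$ satisfies a Poincar\'e inequality.
\end{condition}

Condition \ref{C_tail} holds for all log-concave densities (Bobkov, 1999), and it implies an exponential moment (Borovkov and Utev, 1983). Logistic and hyperbolic laws, and finite mixtures of normal laws, satisfy both conditions. Student laws satisfy only Condition \ref{C_smooth}. As usual, $F$ has finite Fisher information if it has an absolutely continuous density whose logarithmic derivative is in $L_{2}(F)$.

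\subsection{Necessary and Sufficient Conditions}

The filter is minimum phase if $\Psi$ is an outer function. This means that $(Y_{t})_{t\leq0}$ and $(\eps_{t})_{t\leq0}$ have the same closed linear span.

\begin{theorem}\label{T_main}
Suppose that Condition \ref{C_model} holds.
\begin{enumerate}
\item (Necessity) Suppose that $F$ is not normal and $\E\eps^{4}<\infty$. If $\alpha(n)\to0$, then $\Psi\in\mathcal{H}$.
\item (Sufficiency) Under Conditions \ref{C_smooth} and \ref{C_tail}, if $\Psi\in\mathcal{H}$, then $\rho(n)\to0$.
\item (Rates) Suppose either that Conditions \ref{C_smooth} and \ref{C_tail} hold, or that $\eps$ has finite Fisher information and satisfies a Poincar\'e inequality. For any minimum phase filter, $\alpha(n)\asymp\rho(n)\asymp r(n)$, with constants that depend only on $F$.
\item (Necessary Conditions on the Innovations) Suppose that $F$ has infinite Fisher information or violates Condition \ref{C_tail}. There is a $\Psi$, analytic in the open unit disc, and continuous and without zeros in the closed disc, such that $\inf_{n}\alpha(n)>0$. In the case of infinite Fisher information, we can also have $\sum_{k}|\psi_{k}|<\infty$.
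\end{enumerate}
\end{theorem}

Point 1 needs no density. It is known that the phase of a non-Gaussian linear process is identifiable (Lii and Rosenblatt, 1982). Point 1 shows that an irregular phase makes the remote future predictable by nonlinear functions of the past, even if the process is white noise.

Point 2 requires neither causality nor invertibility. The coefficients need not be summable, and the spectral density can be unbounded or have zeros.

Point 3 extends the theorem of Kolmogorov and Rozanov (1960). For minimum phase filters, nonlinear functions are no more correlated than linear ones, up to a constant.

Point 4 produces a minimum phase filter in $\mathcal{H}$. Hence Condition \ref{C_tail} cannot be weakened in Point 2. Points 3 and 4 also show that, for a log-concave law, the Gaussian criterion is valid for all minimum phase filters if and only if the Fisher information is finite.

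Points 1, 2 and 4 immediately give the following.

\begin{corollary}
Suppose that Conditions \ref{C_model} and \ref{C_smooth} hold and $F$ is not normal. Under Condition \ref{C_tail},
\[
\alpha(n)\to0\quad\Longleftrightarrow\quad\rho(n)\to0\quad\Longleftrightarrow\quad\Psi\in\mathcal{H}.
\]
If Condition \ref{C_tail} fails, some $\Psi\in\mathcal{H}$ gives a process that is not strongly mixing.
\end{corollary}

\subsection{Application to Autoregressions with Constrained Coefficients}

For $\lambda\geq0$, let $\mathcal{E}_{\lambda}$ be the set of real sequences $\varphi$ such that
\[
\sum_{k=1}^{\infty}|\varphi_{k}|<\infty,\qquad\sum_{k=1}^{\infty}k^{2\lambda}\varphi_{k}^{2}<\infty,\qquad1-\sum_{k=1}^{\infty}\varphi_{k}z^{k}\neq0\text{ for }|z|\leq1.
\]
The ellipsoid constraint is vacuous when $\lambda=0$. The AR process $Y_{t}=\sum_{k\geq1}\varphi_{k}Y_{t-k}+\eps_{t}$ is (\ref{E_model}) with $\Psi(z)=(1-\sum_{k}\varphi_{k}z^{k})^{-1}$. For a general filter, with $\|\cdot\|$ the operator norm on $\ell_{2}$, define
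\[
d_{n}=\left\|(\psi_{n+i+j})_{i,j\geq0}\right\|+\left\|(\psi_{-n-i-j})_{i,j\geq0}\right\|,\qquad s_{n}=\Big(\sum_{|k|\geq n}\psi_{k}^{2}\Big)^{1/2}.
\]
Note that $d_{n}\leq\sum_{|k|\geq n}|\psi_{k}|$. Heavy tails will be measured by
\begin{equation}
\Pr(|\eps|>x)=O\left(\Big(\frac{\sqrt{\ln x}}{x}\Big)^{p}\right),\qquad x\to\infty.\label{E_tail}
\end{equation}

\begin{theorem}\label{T_ellipsoid}
Suppose that Conditions \ref{C_model} and \ref{C_smooth} hold.
\begin{enumerate}
\item (Light Tails) Suppose Condition \ref{C_tail}. If $|\Psi|$ is bounded away from zero, $\rho(2n)\lesssim d_{n}$. For any AR process with $\varphi\in\mathcal{E}_{0}$, $\alpha(n)\asymp\rho(n)\asymp d_{n}\to0$.
\item (Heavy Tails) Suppose (\ref{E_tail}) for some $p>2$. If $|\Psi|$ is bounded away from zero,
\[
\alpha(2n)\lesssim d_{n}+\Big(\sum_{k\geq n}s_{k}^{p}\Big)^{1/2}.
\]
\item (Ellipsoids) Let $0<\lambda<1/2$. The AR process is strongly mixing for every $\varphi\in\mathcal{E}_{\lambda}$ if and only if (\ref{E_tail}) holds with $p=1/\lambda$.
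\end{enumerate}
\end{theorem}

Sancetta (2017) works with $\lambda>1/2$ and a finite fourth moment. By Point 3, under Condition \ref{C_smooth} and a finite fourth moment, $\lambda\geq1/4$ already gives strong mixing. No smaller exponent works for all such laws.

The logarithm in (\ref{E_tail}) has a simple explanation. In the ellipsoid, the coefficients at lags of order $M$ can have Euclidean norm close to $M^{-\lambda}$. An innovation of size $x$ then leaves an echo of size $xM^{-\lambda}$. There are about $M$ places where the echo could be, so it stands out from the noise when its size exceeds $\sqrt{\ln M}$.

\section{Examples\label{S_examples}}

All innovations in this section are standardized.

\paragraph{Slow Decay}
Let $\psi_{0}=1$ and $\psi_{k}=ck^{-\nu}$ for $k\geq1$, where $\nu>1$, $c>0$ and $\sum_{k\geq1}\psi_{k}<1$. The upper left $n\times n$ block of the Hankel matrix shows that $d_{n}\asymp n^{1-\nu}$. With logistic innovations, $\alpha(n)\asymp\rho(n)\asymp n^{1-\nu}$ for all $\nu>1$.

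\paragraph{Distant Lags}
Let $\varphi_{k_{i}}=2^{-i-1}$ for $k_{1}<k_{2}<\cdots$, and let the other coefficients be zero. With logistic or Laplace innovations the process is rho mixing, no matter how fast the $k_{i}$'s grow.

\paragraph{Student and Uniform Innovations}
For the Student law with $p>2$ degrees of freedom, all of $\mathcal{E}_{\lambda}$ is strongly mixing if and only if $\lambda\geq1/p$. Uniform and exponential laws have infinite Fisher information. For each of them, some process in $\mathcal{E}_{0}$ is not strongly mixing.

\paragraph{Irregular Phase}
Let $\Psi(z)=(1-z)^{N}\theta(z)$ with $\theta(z)=\exp\{(z+1)/(z-1)\}$. The filter is causal, and $\psi_{k}=O(k^{-j})$ for integers $j<N/2$, because $\Psi$ has $j$ continuous derivatives on the circle. Since $|\theta|=1$ on the circle, the Gaussian process is $N$-dependent. However, $\Psi\notin\mathcal{H}$. Otherwise, by Lemma \ref{L_phase} and the facts before it, $\sup_{|z|<1}|z^{m}-\theta(z)h(z)|<1/2$ for some $m\geq0$ and bounded analytic $h$. This is impossible, as $\theta(z)\to0$ when $z\uparrow1$. Hence, among laws with finite fourth moment, only the normal makes this process strongly mixing.

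\section{Further Remarks\label{S_remarks}}

Rho mixing controls all square integrable functions of the process, including discontinuous ones. Suppose Conditions \ref{C_model}--\ref{C_tail}, $\sum_{k}|\psi_{k}|\ln(2+|k|)<\infty$, and that $\Psi$ has no zeros on the circle. Then $\sum_{i}\rho(2^{i})<\infty$ by Theorem \ref{T_ellipsoid}. This is the mixing rate in the central limit theorem of Ibragimov (1975), which needs only second moments.

Lemma \ref{L_main} does not use stationarity, and it also applies to vector processes. Let $Y_{t}=\sum_{k\geq0}\Psi_{k}\eps_{t-k}$, where the $\Psi_{k}$'s are $L\times L$ matrices and $\eps_{t}$ has i.i.d. entries that satisfy Conditions \ref{C_smooth} and \ref{C_tail}. Suppose that the singular values of $\sum_{k}\Psi_{k}z^{k}$ are at least $c>0$ on the circle. The proof of Point 1 in Theorem \ref{T_ellipsoid} gives $\rho(n)\leq Cc^{-1}\sum_{k\geq n}\|\Psi_{k}\|$, where $C$ does not depend on $L$. This may be useful for the large vector autoregressions mentioned in Sancetta (2017, Section 4).

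Some questions remain. When Condition \ref{C_tail} fails, our characterization is for ellipsoids and not for individual filters. We also do not know whether the fourth moment is needed in Point 1 of Theorem \ref{T_main}.

\section{Proofs\label{S_proofs}}

Let $|\cdot|_{2}$ be the norm and $(e_{j})$ the standard basis of $\ell_{2}(\mathbb{Z})$. Write $\eps(u)=\sum_{j}u_{j}\eps_{j}$. If $\E\eps^{4}<\infty$, expanding the power gives $\E\eps(u)^{4}\lesssim|u|_{2}^{4}$. For a closed subspace $\mathcal{U}$, $\sigma(\mathcal{U})$ is generated by $\{\eps(u):u\in\mathcal{U}\}$. All sigma algebras are completed. Let $\Pi$ be the projection on the coordinates $j\leq0$. For any orthogonal projection $P$, set $P^{\perp}=I-P$.

We have $Y_{t}=\eps(\psi^{(t)})$ with $\psi^{(t)}=(\psi_{t-j})_{j\in\mathbb{Z}}$. Let $\mathcal{U}_{n}$ and $\mathcal{V}_{n}$ be the closed spans of $\{\psi^{(t)}:t\leq-n\}$ and $\{\psi^{(t)}:t\geq n\}$, with projections $P_{n}$ and $Q_{n}$.

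We repeatedly use two standard inequalities. The Schur test says that the squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. The Efron--Stein inequality says that a function $X$ of independent variables satisfies $\Var(X)\leq\sum_{i}\E\Var_{i}(X)$, where $\Var_{i}$ is the variance in the $i^{th}$ variable with the others fixed. It implies that Poincar\'e inequalities extend to vectors, and to finite sums, of independent variables. See Boucheron et al. (2013) for this inequality and for those of Bennett and Hoeffding.

\subsection{Dependence Between Two Sets of Linear Forms}

In this subsection, constants depend only on $F$ and $p$. Let $\mathcal{U}$ and $\mathcal{V}$ be any closed subspaces, with projections $P$ and $Q$, and define
\[
\eta=\max\{\|\Pi^{\perp}P\|,\|\Pi Q\|\}.
\]
Write $x=(\eps_{j})_{j\leq0}$ and $y=(\eps_{k})_{k\geq1}$.

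\begin{lemma}\label{L_graph}
If $\eta\leq1/2$, there are matrices $S$ and $T$ such that $\sigma(\mathcal{U})\subseteq\sigma(x+Sy)$, $\sigma(\mathcal{V})\subseteq\sigma(y+Tx)$, and
\[
\|S\|,\|T\|\leq2\eta,\qquad|Se_{k}|_{2}\leq2|Pe_{k}|_{2},\qquad|Te_{j}|_{2}\leq2|Qe_{j}|_{2}\qquad(j\leq0<k).
\]
\end{lemma}

\begin{proof}
For $u\in\mathcal{U}$, $|\Pi^{\perp}u|_{2}\leq\eta|u|_{2}$ and $|\Pi u|_{2}\geq|u|_{2}/2$. Define $B(\Pi u)=\Pi^{\perp}u$ on the closed subspace $\Pi\mathcal{U}$, and $B=0$ on its orthogonal complement. Then $\|B\|\leq2\eta$ and $\eps(u)=\sum_{j\leq0}u_{j}(\eps_{j}+\eps(Be_{j}))$ in $L_{2}$. Let $S$ be the transpose of $B$. We have $|Se_{k}|_{2}=\sup_{u\in\mathcal{U}}|u_{k}|/|\Pi u|_{2}\leq2|Pe_{k}|_{2}$. The construction of $T$ is symmetric.
\end{proof}

Bounded continuous functions of finitely many entries of $x+Sy$ are dense in $L_{2}(\sigma(x+Sy))$, and similarly for $y+Tx$. If we replace $S$ and $T$ by increasing finite sections, these entries converge in probability, and the bounds in Lemma \ref{L_graph} are preserved. Hence, it is enough to bound $\Cov(f,g)$, uniformly in the dimension, when $x$ and $y$ are finite dimensional and
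\begin{equation}
f=f_{0}(x+Sy),\qquad g=g_{0}(y+Tx)\label{E_fg}
\end{equation}
with $f_{0},g_{0}$ bounded and continuous.

We shall condition on a noisy copy of the innovations, which makes their law strongly log-concave. This device is familiar from Eldan (2013) and Bauerschmidt and Bodineau (2019). Let $\mathcal{M}$ be the set of probability measures, in any finite dimension, with density $\prod_{i}e^{-W_{i}}$, where the $W_{i}$'s are twice continuously differentiable and $\kappa\leq W_{i}''\leq3\kappa$. The next lemma is a two-block argument in the spirit of Otto and Reznikoff (2007).

\begin{lemma}\label{L_conditional}
Suppose that $(x,y)$ has a law in $\mathcal{M}$ and $\|S\|,\|T\|\leq\delta\leq1/2$. Then the variables in (\ref{E_fg}) satisfy $|\Cov(f,g)|\leq41\delta\sqrt{\Var(f)\Var(g)}$.
\end{lemma}

\begin{proof}
Let $A$ be the linear map from $(x,y)$ to $(u,w)=(x+Sy,y+Tx)$. Then $\|A-I\|\leq\delta$ and $\|A^{-1}-I\|\leq2\delta$. The density of $(u,w)$ is $e^{-\Phi}$, where $\nabla^{2}\Phi=(A^{-1})^{T}DA^{-1}$ and $D$ is diagonal with entries in $[\kappa,3\kappa]$. Hence the eigenvalues of $\nabla^{2}\Phi$ are at least $4\kappa/9$. Its off-diagonal block has norm at most $\|\nabla^{2}\Phi-D\|\leq18\kappa\delta$.

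By Brascamp and Lieb (1976), this lower bound on the Hessian implies $\Var(h)\leq c\E|\nabla h|_{2}^{2}$ with $c=9/(4\kappa)$. This holds both for the joint law and for the law of $w$ given $u$. Let $\Gamma(u)=\E[g_{0}(w)|u]$. Its derivative in a unit direction $a$ is $-\Cov(g_{0}(w),a^{T}\nabla_{u}\Phi\,|\,u)$. Therefore,
\[
|\nabla\Gamma(u)|_{2}^{2}\leq c(18\kappa\delta)^{2}\Var(g|u),\qquad\Var(\Gamma)\leq c^{2}(18\kappa\delta)^{2}\Var(g).
\]
The result follows because $\Cov(f,g)=\Cov(f,\Gamma)$.
\end{proof}

The next lemma is a Bessel inequality for translations. The bound does not depend on the number of translations.

\begin{lemma}\label{L_Bessel}
Let $\mu\in\mathcal{M}$, and let $H=(h_{jk})$ be a finite matrix whose columns $h_{k}$ satisfy $|h_{k}|_{2}\leq s$. For any bounded measurable $f$,
\[
\sum_{k}\left(\int[f(x+h_{k})-f(x)]d\mu(x)\right)^{2}\leq C\|H\|^{2}e^{Cs^{2}}\int f^{2}d\mu.
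\]
\end{lemma}

\begin{proof}
Let $\mu_{j}$ be the $j^{th}$ marginal, and $\|\cdot\|_{j}$ the norm in $L_{2}(\mu_{j})$. For real $h$, set $l_{j,h}=W_{j}(\cdot)-W_{j}(\cdot-h)$ and $a_{j,h}=e^{l_{j,h}}-1$. We have $\int e^{l_{j,h}}d\mu_{j}=1$ and $|l_{j,h}-hW_{j}'|\leq3\kappa h^{2}/2$. Hence $\int e^{hW_{j}'}d\mu_{j}\leq e^{3\kappa h^{2}/2}$ for all $h$. Using $|e^{l}-1-l|\leq l^{2}e^{|l|}$, deduce that
\begin{equation}
\|W_{j}'\|_{j}\leq C,\qquad\|1+a_{j,h}\|_{j}^{2}\leq e^{9\kappa h^{2}},\qquad\|a_{j,h}-hW_{j}'\|_{j}\leq Ch^{2}e^{Ch^{2}}.\label{E_oneDim}
\end{equation}

The $k^{th}$ integral in the statement is $\int f(\Lambda_{k}-1)d\mu$, where $\Lambda_{k}=\prod_{j}(1+a_{j,h_{jk}}(x_{j}))$. It suffices to bound the norm of the Gram matrix $G$ of the functions $\Lambda_{k}-1$. Let $A_{j}$ be the Gram matrix of $(a_{j,h_{jk}})_{k}$ in $L_{2}(\mu_{j})$. Let $M_{0}$ be the matrix of ones and $M_{j}=M_{j-1}+A_{j}\circ M_{j-1}$, where $\circ$ is the entrywise product. The last matrix $M$ in this sequence is the Gram matrix of the $\Lambda_{k}$'s, and $G=M-M_{0}$. Entrywise products of positive semidefinite matrices are positive semidefinite. Hence $M_{j-1}\preceq M$ and
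\[
G=\sum_{j}A_{j}\circ M_{j-1}\preceq\Big(\sum_{j}A_{j}\Big)\circ M\preceq\Big\|\sum_{j}A_{j}\Big\|\,I\circ M.
\]
By (\ref{E_oneDim}), the diagonal entries of $M$ are at most $e^{9\kappa s^{2}}$. For a unit vector $c$, (\ref{E_oneDim}) also gives
\[
\Big(\sum_{j}c^{T}A_{j}c\Big)^{1/2}=\Big(\sum_{j}\Big\|\sum_{k}c_{k}a_{j,h_{jk}}\Big\|_{j}^{2}\Big)^{1/2}\leq C\|H\|+Ce^{Cs^{2}}\|H\circ H\|.
\]
The row sums of $H\circ H$ are at most $\|H\|^{2}$ and its column sums are at most $s^{2}$. By the Schur test, $\|H\circ H\|\leq s\|H\|$, which completes the proof.
\end{proof}

The tails of $F$ enter only through the following lemma. From now on, $\sigma^{2}=1/(2\kappa)$.

\begin{lemma}\label{L_jump}
Let $\xi=\eps+\sigma Z$, and let $\tau$ be independent of $\xi$ with the law of $\eps+2\sigma Z$. For all bounded measurable $u$,
\begin{equation}
\Var(u(\xi))\leq C\E[u(\xi+\tau)-u(\xi)]^{2}.\label{E_jump}
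\end{equation}
Under Condition \ref{C_tail}, (\ref{E_jump}) also holds when $\tau$ is normal with mean zero and variance $1+R^{2}$.
\end{lemma}

\begin{proof}
Let $w_{1}$ and $w_{2}$ be the densities of $\eps+\sigma Z$ and $\eps+2\sigma Z$. Comparing the two normal kernels, $w_{1}(a+t)\leq Cw_{2}(t)$ for all $t$ and $|a|\leq1$. For such $a$,
\[
\Var(u(\xi))\leq\E[u(\xi)-u(a)]^{2}\leq C\int[u(a+t)-u(a)]^{2}w_{2}(t)dt.
\]
Integrating against $w_{1}(a)$ over $|a|\leq1$ gives the first statement.

Under Condition \ref{C_tail}, $\zeta=\xi+RZ_{1}$ satisfies a Poincar\'e inequality, where $Z_{1},Z_{2}$ are new independent standard normals. Let $v(a)=\E u(a+Z_{2})$ and $D=u(\zeta+Z_{2})-u(\xi)$. Then $v(\zeta)-u(\xi)=\E[D|\xi,Z_{1}]$ and $v'(\zeta)=\E[Z_{2}D|\xi,Z_{1}]$. Hence,
\[
\Var(u(\xi))\leq2\E[v(\zeta)-u(\xi)]^{2}+2\Var(v(\zeta))\leq C\E D^{2},
\]
which is the second statement.
\end{proof}

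\begin{lemma}\label{L_main}
Suppose Condition \ref{C_smooth}. Under Condition \ref{C_tail}, $\rho(\sigma(\mathcal{U}),\sigma(\mathcal{V}))\leq C\eta$. Under (\ref{E_tail}) with $p>2$,
\[
\alpha(\sigma(\mathcal{U}),\sigma(\mathcal{V}))\leq C\eta+C\Big(\sum_{k\geq1}|Pe_{k}|_{2}^{p}+\sum_{j\leq0}|Qe_{j}|_{2}^{p}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We can suppose that $\eta$ is below any fixed positive constant, as otherwise the bounds are trivial. Take $f$ and $g$ as in (\ref{E_fg}), with mean zero. For the bound on $\alpha$, we can also suppose $|f|,|g|\leq1$.

Let $\xi_{i}=\eps_{i}+\sigma Z_{i}$ with independent standard normals $Z_{i}$. Given $\xi_{i}=a$, $\eps_{i}$ has density
\[
\mu_{a}(u)=e^{-W_{a}(u)}\propto\exp\{-V(u)-\kappa(u-a)^{2}\}.
\]
Hence the law $\mu_{\xi}$ of $(x,y)$ given the vector $\xi$ is in $\mathcal{M}$. Define $\bar{f}(\xi)=\int fd\mu_{\xi}$ and $\bar{g}(\xi)=\int gd\mu_{\xi}$. The variables $f^{*}=\E[\bar{f}|\xi_{j},j\leq0]$ and $g^{*}=\E[\bar{g}|\xi_{k},k\geq1]$ are independent with mean zero, so that
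\begin{equation}
\Cov(f,g)=\E\Cov(f,g|\xi)+\E(\bar{f}-f^{*})\bar{g}+\E f^{*}(\bar{g}-g^{*}).\label{E_decomposition}
\end{equation}
By Lemma \ref{L_conditional}, the first term is at most $C\eta(\E f^{2}\E g^{2})^{1/2}$ in absolute value. By the Cauchy--Schwarz inequality and symmetry, it remains to bound $\E(\bar{f}-f^{*})^{2}$. The Efron--Stein inequality and Lemma \ref{L_jump} give
\begin{equation}
\E(\bar{f}-f^{*})^{2}\leq C\E\sum_{k\geq1}[\bar{f}(\xi+\tau e_{k})-\bar{f}(\xi)]^{2},\label{E_ES}
\end{equation}
where the same $\tau$ is used for every $k$.

We next show that moving $\xi_{k}$ by $t$ amounts to moving $y_{k}$ by at most $2|t|$. For $t>0$, the ratio $\mu_{a+t}(u)/\mu_{a}(u)\propto e^{2\kappa tu}$ is increasing in $u$. The ratio $\mu_{a}(u-2t)/\mu_{a+t}(u)$ is non-decreasing, because its logarithm has derivative $W_{a}'(u)-W_{a}'(u-2t)-2\kappa t\geq0$. Monotone likelihood ratios imply stochastic ordering. Therefore each quantile of $\mu_{a+t}$ exceeds the same quantile of $\mu_{a}$ by an amount in $[0,2t]$. The case $t<0$ is symmetric. Hence there is a function $\Delta_{k}$, with $|\Delta_{k}|\leq2|t|$, such that $y_{k}+\Delta_{k}(y_{k})$ has density $\mu_{\xi_{k}+t}$ when $y_{k}$ has density $\mu_{\xi_{k}}$. By the form of $f$ in (\ref{E_fg}),
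\[
\bar{f}(\xi+te_{k})-\bar{f}(\xi)=\int\left[f(x+\Delta_{k}(y_{k})Se_{k},y)-f(x,y)\right]d\mu_{\xi}(x,y).
\]
For fixed $y$, the matrix with columns $\Delta_{k}(y_{k})Se_{k}$ has norm at most $4|t|\eta$. Apply Lemma \ref{L_Bessel} to the integral in $x$, and Jensen's inequality to the integral in $y$. For all $\xi$, $t$ and $s>0$, we obtain
\begin{equation}
\sum_{k:|Se_{k}|_{2}\leq s}[\bar{f}(\xi+te_{k})-\bar{f}(\xi)]^{2}\leq C_{1}\eta^{2}t^{2}e^{C_{1}t^{2}s^{2}}\int f^{2}d\mu_{\xi}.\label{E_key}
\end{equation}

Under Condition \ref{C_tail}, take $\tau$ normal and $s=2\eta$, so that every $k$ is included. For small $\eta$, $\E\tau^{2}e^{4C_{1}\eta^{2}\tau^{2}}$ is bounded. Then (\ref{E_ES}) is at most $C\eta^{2}\E f^{2}$, and (\ref{E_decomposition}) gives the bound on $\rho$.

Now suppose (\ref{E_tail}), and let $\tau$ have the law of $\eps+2\sigma Z$. Define
\begin{equation}
\ell(t)=|t|/\sqrt{\ln(e+|t|)},\label{E_ell}
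\end{equation}
which is increasing in $|t|$. The variable $\tau$ also satisfies (\ref{E_tail}). Hence $\Pr(\ell(\tau)>a)\leq Ca^{-p}$ for all $a>0$, and $\tau$ has all moments of order less than $p$. Fix $b>0$ with $2+C_{1}b^{2}<p$. Given $\tau$, use (\ref{E_key}) with $s=b/\ell(\tau)$, and bound each remaining term in (\ref{E_ES}) by $4$. This gives
\begin{align*}
\E(\bar{f}-f^{*})^{2} & \lesssim\eta^{2}\E\tau^{2}(e+|\tau|)^{C_{1}b^{2}}+\sum_{k}\Pr(\ell(\tau)|Se_{k}|_{2}>b)\\
 & \lesssim\eta^{2}+\sum_{k}|Pe_{k}|_{2}^{p}.
\end{align*}
Substituting in (\ref{E_decomposition}) gives the bound on $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{T_main}}

Identify $e_{j}$ with the function $z^{-j}$ on the unit circle. After complexification, $\psi^{(t)}$ becomes $z^{-t}\Psi$, and $\Pi$ is the projection on the Hardy space $H^{2}$. When $\ln|\Psi|$ is integrable, as it is under (\ref{E_HS}), let $O$ be the outer function with $|O|=|\Psi|$ and $O(0)>0$. Define the unimodular functions
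\[
\theta=\Psi/O,\qquad\vartheta=\Psi/\overline{O}.
\]
By Beurling's theorem, the polynomial multiples of $O$ are dense in $H^{2}$. Hence,
\begin{equation}
\mathcal{U}_{n}=z^{n}\theta H^{2},\qquad\mathcal{V}_{n}=z^{-n}\vartheta\overline{H^{2}},\qquad\mathcal{V}_{n}^{\perp}=z^{1-n}\vartheta H^{2}.\label{E_spaces}
\end{equation}
Let $\mathcal{Q}$ be the multiplicative group of functions $z^{m}\exp\{i(a+\tilde{b})\}$, where $m$ is an integer and $a,b$ are real and continuous. We use the following classical facts (Sarason, 1973, Peller, 2003), where $H^{\infty}+C$ denotes the sums of a bounded analytic function and a continuous one.
\begin{enumerate}
\item[(a)] $H^{\infty}+C$ is an algebra. A bounded $\omega$ belongs to it if and only if $\dist(z^{m}\omega,H^{\infty})\to0$ as $m\to\infty$, under the essential supremum norm.
\item[(b)] The operator $h\mapsto\Pi^{\perp}(\omega h)$ on $H^{2}$ has norm $\dist(\omega,H^{\infty})$ (Nehari). It is compact if $\omega\in H^{\infty}+C$ (Hartman).
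\item[(c)] A unimodular $\omega$ is in $\mathcal{Q}$ if and only if both $\omega$ and $\overline{\omega}$ are in $H^{\infty}+C$ (Sarason).
\end{enumerate}

\begin{lemma}\label{L_phase}
Suppose (\ref{E_HS}). Then $O/\overline{O}\in\mathcal{Q}$. Moreover, $\Psi\in\mathcal{H}$ if and only if $\theta\in\mathcal{Q}$.
\end{lemma}

\begin{proof}
In (\ref{E_HS}) and (\ref{E_H}) we can suppose that all zeros of $q$ are on the circle, as its other factors can be absorbed in $z^{m}e^{u}$. Then $q$ is outer, and $q/\overline{q}$ is a constant multiple of a power of $z$. Write $|\Psi|=|q|e^{w}$, so that $O=cqe^{w+i\tilde{w}}$ with $|c|=1$. The real functions $a+\tilde{b}$, with $a,b$ continuous, form a linear space. It is invariant under the Hilbert transform, because the transform of $\tilde{b}$ is $-b$ plus a constant. Hence $O\in\mathcal{H}$ and $O/\overline{O}\in\mathcal{Q}$. If $\theta\in\mathcal{Q}$, then $\Psi=\theta O\in\mathcal{H}$. Conversely, under (\ref{E_H}), take $w=\mathrm{Re}(u+\tilde{v})$. Then $\theta=\overline{c}z^{m}\exp\{i(\mathrm{Im}(u+\tilde{v})-\tilde{w})\}\in\mathcal{Q}$.
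\end{proof}

\subsubsection{Sufficiency and Rates}

Let $\Psi\in\mathcal{H}$. By Lemma \ref{L_phase}, $\theta$ and $\vartheta=\theta O/\overline{O}$ are in $\mathcal{Q}$. By (\ref{E_spaces}) and facts (a)--(c),
\[
\|\Pi^{\perp}P_{n}\|=\dist(z^{n}\theta,H^{\infty})\to0,\qquad\|\Pi Q_{n}\|=\dist(z^{n-1}\overline{\vartheta},H^{\infty})\to0.
\]
Lemma \ref{L_main} and stationarity give $\rho(2n)\to0$. Since $\rho(n)$ is non-increasing, Point 2 follows.

In Point 3, $P_{0}=\Pi$ and $r(n)=\|\Pi Q_{n}\|$. Under Conditions \ref{C_smooth} and \ref{C_tail}, Lemma \ref{L_main} applied to $\mathcal{U}_{0}$ and $\mathcal{V}_{n}$ gives $\rho(n)\lesssim r(n)$. Consider the alternative assumption, and let $\mathcal{I}$ be the Fisher information. We can suppose $r(n)\leq1/2$ and use (\ref{E_fg}) with $S=0$. The function $\Gamma(x)=\E[g_{0}(y+Tx)|x]$ is continuously differentiable, because the density of $y$ has integrable weak derivatives. Its gradient is $T^{T}\E[g\,\mathbf{s}(y)|x]$, where the entries of the score vector $\mathbf{s}(y)$ are independent with mean zero and variance $\mathcal{I}$. By Bessel's inequality, $|\nabla\Gamma|_{2}^{2}\leq\mathcal{I}\|T\|^{2}\Var(g|x)$. The Poincar\'e inequality for $x$ gives $\Var(\Gamma)\lesssim r(n)^{2}\Var(g)$, so again $\rho(n)\lesssim r(n)$.

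It remains to show that $\alpha(n)\gtrsim r(n)$ when $r(n)>0$. Take a unit vector $v\in\mathcal{V}_{n}$ with $r:=|\Pi v|_{2}\geq r(n)/2$. Then $\eps(v)=rX+X_{+}$, where $X=\eps(\Pi v)/r$ is a function of the past with $\E X^{2}=1$ and $\E X^{4}\lesssim1$, while $X_{+}$ is independent of $X$ and $\E X_{+}^{2}\leq1$. Let $X'$ be an independent copy of $X$. By the fourth moment bound, there is an $M$, depending only on $F$, such that $\E(X-X')^{2}1\{|X|,|X'|\leq M\}\geq1$. The functions $h=\arctan$ and $k(a)=\E h(a+X_{+})$ are increasing. On $[-M,M]$, their derivatives are bounded below by a positive constant that depends only on $M$. Hence,
\[
\Cov(h(X),h(\eps(v)))=\frac{1}{2}\E[h(X)-h(X')][k(rX)-k(rX')]\gtrsim r.
\]
Since $h$ is bounded, the covariance is at most a constant multiple of $\alpha(n)$. This proves Point 3.

\subsubsection{Necessity}

The next lemma constructs a function of the past that is correlated with linear forms orthogonal to the past. It relies on the characterization of the normal law in Stein (1972).

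\begin{lemma}\label{L_nonlinear}
Suppose that $F$ is not normal and $\E\eps^{4}<\infty$. Let $P$ be the projection on a closed subspace $\mathcal{U}$. Let $c$ be a finitely supported unit vector such that $|P^{\perp}e_{j}|_{2}\leq\delta$ whenever $c_{j}\neq0$. There is a $\sigma(\mathcal{U})$ measurable $X$ such that, for all $w\perp\mathcal{U}$ with $|w|_{2}\leq1$,
\[
\Var(X)\leq C,\qquad|\Cov(X,\eps(w))-\langle w,c\rangle|\leq C\delta.
\]
The constant depends only on $F$.
\end{lemma}

\begin{proof}
If $\E\eps g(\eps)=\E g'(\eps)$ for all smooth compactly supported $g$, then $F$ is normal. Hence we can fix such a function $g$ for which $a=\E\eps g(\eps)$ and $b=\E g'(\eps)$ satisfy $a-b=1$. Define
\[
\zeta_{j}=\eps(Pe_{j}),\qquad\zeta_{j}^{(i)}=\zeta_{j}-P_{ij}\eps_{i},\qquad X=\sum_{j}c_{j}g(\zeta_{j}).
\]

At first we bound the variance. Let $X^{(i)}$ be $X$ with $\eps_{i}$ set to zero, and $m_{i}=\sum_{j}|c_{j}|P_{ij}^{2}$. By Taylor expansion,
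\[
X-X^{(i)}=\eps_{i}\sum_{j}P_{ij}c_{j}g'(\zeta_{j}^{(i)})+O(\eps_{i}^{2}m_{i}).
\]
The sum over $j$ is independent of $\eps_{i}$, and it changes by $O(|\eps_{i}|m_{i})$ if we replace $\zeta_{j}^{(i)}$ with $\zeta_{j}$. By the Efron--Stein inequality,
\[
\Var(X)\leq\sum_{i}\E(X-X^{(i)})^{2}\lesssim\E\sum_{i}\Big(\sum_{j}P_{ij}c_{j}g'(\zeta_{j})\Big)^{2}+\sum_{i}m_{i}^{2}\lesssim1.
\]
The last step uses $\|P\|\leq1$, and the Schur test for $(P_{ij}^{2})$, whose row and column sums are at most one.

Now, $\Cov(X,\eps(w))=\langle w,Kc\rangle$, where $K_{ij}=\E\eps_{i}g(\zeta_{j})$. Consider only columns $j$ in the support of $c$. For these, $\E(\zeta_{j}-\eps_{j})^{2}\leq\delta^{2}$. Hence $K_{jj}=a+O(\delta)$, $b_{j}:=\E g'(\zeta_{j})=b+O(\delta)$, and $P_{jj}=1+O(\delta)$. For $i\neq j$, Taylor expansion gives
\[
K_{ij}=P_{ij}\E g'(\zeta_{j}^{(i)})+O(P_{ij}^{2})=P_{ij}b_{j}+O(P_{ij}^{2}).
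\]
On these columns, $K-(a-b)I-bP$ is therefore the sum of three matrices. The first is $P\,\mathrm{diag}(b_{j}-b)$. The second is diagonal with entries $O(\delta)$. The third has entries $O(P_{ij}^{2}1\{i\neq j\})$. Since $\sum_{i\neq j}P_{ij}^{2}\leq|P^{\perp}e_{j}|_{2}^{2}\leq\delta^{2}$, the Schur test shows that the third has norm $O(\delta)$, like the other two. The result follows from $a-b=1$ and $Pw=0$.
\end{proof}

We can now prove Point 1. By Davydov's covariance inequality (Doukhan, 1994, Section 1.2), if $X$ is $\sigma(\mathcal{U}_{0})$ measurable and $v\in\mathcal{V}_{n}$,
\begin{equation}
|\Cov(X,\eps(v))|\lesssim\alpha(n)^{1/4}\Var(X)^{1/2}(\E\eps(v)^{4})^{1/4}\lesssim\alpha(n)^{1/4}\Var(X)^{1/2}|v|_{2}.\label{E_Davydov}
\end{equation}
In particular $r(n)\to0$, so (\ref{E_HS}) holds and $O/\overline{O}\in\mathcal{Q}$.

Let $\gamma=\lim_{m}\dist(z^{m}\overline{\theta},H^{\infty})$. We claim that $\gamma=0$. By (\ref{E_spaces}), $P_{0}^{\perp}h=\theta\Pi^{\perp}(\overline{\theta}h)$. This has three consequences.

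First, by fact (b), the norm of $P_{0}^{\perp}$ on the span of $\{e_{j}:j\leq-m\}$ is $\dist(z^{m}\overline{\theta},H^{\infty})$. Hence there are real unit vectors $c^{(m)}$, finitely supported in $j\leq-m$, such that $w^{(m)}=P_{0}^{\perp}c^{(m)}$ satisfies $|w^{(m)}|_{2}\to\gamma$.

Second, $|P_{0}^{\perp}e_{j}|_{2}\to0$ as $j\to-\infty$, since its square is a tail sum of the squared Fourier coefficients of $\theta$. Lemma \ref{L_nonlinear} gives $\sigma(\mathcal{U}_{0})$ measurable variables $X_{m}$ with $\Var(X_{m})\leq C$ and
\[
\Cov(X_{m},\eps(w^{(m)}))=\langle w^{(m)},c^{(m)}\rangle+o(1)\to\gamma^{2}.
\]

Third, for $h\in H^{2}$, $P_{0}^{\perp}(z^{1-n}\vartheta h)=\theta\Pi^{\perp}(z^{1-n}(O/\overline{O})h)$. By (\ref{E_spaces}) and facts (b) and (c), $P_{0}^{\perp}Q_{n}^{\perp}$ is compact for each $n$, and so is its adjoint. The sequence $c^{(m)}$ converges weakly to zero. Hence $w^{(m)}-Q_{n}w^{(m)}=Q_{n}^{\perp}P_{0}^{\perp}c^{(m)}\to0$ in norm as $m\to\infty$.

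Apply (\ref{E_Davydov}) to $X_{m}$ and $v=Q_{n}w^{(m)}$, and let $m\to\infty$. We obtain $\gamma^{2}\lesssim\alpha(n)^{1/4}$ for every $n$, which proves the claim. By fact (a), $\overline{\theta}\in H^{\infty}+C$.

The time reversed process has the same mixing coefficients and transfer function $\overline{\Psi}$. For that process the role of $\theta$ is played by $\overline{\Psi}/O=\overline{\vartheta}$. The same argument then gives $\vartheta\in H^{\infty}+C$, so that $\theta=\vartheta\overline{O}/O\in H^{\infty}+C$. By fact (c), $\theta\in\mathcal{Q}$, and Lemma \ref{L_phase} gives $\Psi\in\mathcal{H}$.

\subsubsection{Necessary Conditions on the Innovations}

Let $\mathbb{B}$ be one of the following Banach algebras of power series $h=\sum_{k\geq0}h_{k}z^{k}$ with real coefficients:
\begin{enumerate}
\item[(i)] the disc algebra, with the supremum norm;
\item[(ii)] the algebra with norm $\sum_{k}|h_{k}|$;
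\item[(iii)] the algebra with norm $\sum_{k}|h_{k}|+(\sum_{k}k^{2\lambda}h_{k}^{2})^{1/2}$, where $0<\lambda<1/2$.
\end{enumerate}
The last norm is submultiplicative by $(i+j)^{\lambda}\leq i^{\lambda}+j^{\lambda}$ and Young's inequality. In each case, the polynomials are dense and $\|z^{k}\|_{\mathbb{B}}^{1/k}\to1$. By Gelfand's theorem, the open set $\mathbb{G}$ of invertible elements consists of those without zeros in the closed unit disc. These are minimum phase filters. Write $\alpha_{\Psi}(n)$ for the mixing coefficient under the filter $\Psi$.

\begin{lemma}\label{L_Baire}
Suppose there is a $c>0$ such that, for every $n$, there are $h\in\mathbb{B}$ of arbitrarily small norm with $\alpha_{1+h}(n)>c$. Then there is a $\Psi\in\mathbb{G}$ with $\alpha_{\Psi}(n)>c$ for all $n$.
\end{lemma}

\begin{proof}
The coefficient $\alpha_{\Psi}(n)$ is a supremum of absolute covariances between continuous $[0,1]$ valued functions of finitely many $Y_{t}$'s. Each covariance is continuous in $\Psi$, so $\mathbb{G}_{n}=\{\Psi\in\mathbb{G}:\alpha_{\Psi}(n)>c\}$ is open. The elements $1/a$, where $a\in\mathbb{G}$ is a polynomial, are dense in $\mathbb{G}$. Let $a$ have degree $d$ and $\Psi=(1+h)/a$. The process $\sum_{k=0}^{d}a_{k}Y_{t-k}$ has transfer function $1+h$, so $\alpha_{\Psi}(n)\geq\alpha_{1+h}(n+d)$. Hence $\mathbb{G}_{n}$ is dense in $\mathbb{G}$. By Baire's theorem, $\bigcap_{n}\mathbb{G}_{n}$ is not empty.
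\end{proof}

When using this lemma, we fix $n$ and a small $\delta>0$, and denote by $X_{t}$ the process with filter $1+h$. Its past generates the same sigma algebra as $(\eps_{j})_{j\leq0}$. Recall that if a centred normal pair has correlation above $1/2$, the indicators of positivity of its entries have covariance above $\arcsin(1/2)/(2\pi)=1/12$.

Suppose that Condition \ref{C_tail} fails. Let $\rho_{0}$ be the maximal correlation between $\eps$ and $\zeta=\delta\eps+Z$. By the Gaussian Poincar\'e inequality,
\[
(1-\rho_{0}^{2})\Var(u(\zeta))\leq\E\Var(u(\zeta)|\eps)\leq\E u'(\zeta)^{2}.
\]
Hence $\rho_{0}=1$. Choose bounded continuous $u_{1},u_{2}$ such that $u_{1}(\eps)$ and $u_{2}(\zeta)$ have mean zero and correlation above $1/2$. Let
\[
\chi(z)=\Big(\frac{2z-1}{2-z}\Big)^{N}=\sum_{k\geq0}\chi_{k}z^{k},\qquad h(z)=\delta z^{M}\chi(z),\qquad M=n+J.
\]
On the circle $|\chi|=1$. Hence $h$ has norm $\delta$ in the disc algebra, and the shifts of $(\chi_{k})$ are orthonormal. Moreover, $\max_{k}|\chi_{k}|\to0$ as $N\to\infty$. This follows from van der Corput's second derivative estimate, since the argument of $(2e^{it}-1)/(2-e^{it})$ has non-zero second derivative except at $t=0,\pi$. For $-J<j\leq0$, the variables
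\[
\zeta_{j}:=\sum_{k\geq0}\chi_{k}X_{j+M+k}=\delta\eps_{j}+\sum_{k\geq0}\chi_{k}\eps_{j+M+k}
\]
are functions of $(X_{t})_{t\geq n}$. The last sums are independent of the past. By Lindeberg's theorem, they converge jointly to independent standard normals as $N\to\infty$. Letting $N\to\infty$ and then $J\to\infty$, the pair $J^{-1/2}\sum_{j}(u_{1}(\eps_{j}),u_{2}(\zeta_{j}))$ converges in law to a normal pair with correlation above $1/2$. (This use of the central limit theorem to pass from $\rho$ to $\alpha$ is as in Bradley, 1993.) Hence Lemma \ref{L_Baire} applies in algebra (i) with $c=1/12$.

Suppose instead that the Fisher information is infinite. By Huber (1981, Chapter 4, Theorem 4.2), $(\E g'(\eps))^{2}/\E g(\eps)^{2}$ is then unbounded over smooth compactly supported $g$. Take $h=\delta N^{-1}z^{n+N}\sum_{i=0}^{N-1}z^{i}$, which has norm $\delta$ in algebra (ii). For $n\leq t<n+N$, $X_{t}=\eps_{t}+m_{t}$, where $m_{t}$ is a function of the past and $\E m_{t}^{2}=\delta^{2}/N$. Summing over these $t$, Taylor expansion gives
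\[
\frac{1}{\sqrt{N}}\sum_{t}[g(X_{t})-\E g(\eps)]=\frac{1}{\sqrt{N}}\sum_{t}[g(\eps_{t})-\E g(\eps)]+\frac{\E g'(\eps)}{\sqrt{N}}\sum_{t}m_{t}+o_{p}(1).
\]
Indeed, $N^{-1/2}\sum_{t}[g'(\eps_{t})-\E g'(\eps)]m_{t}$ has mean zero and variance $O(1/N)$, and $N^{-1/2}\sum_{t}\E m_{t}^{2}\to0$. The two sums on the right hand side are independent and asymptotically normal. The variance of $N^{-1/2}\sum_{t}m_{t}$ tends to $2\delta^{2}/3$. For suitable $g$, its limiting correlation with the left hand side is above $1/2$. Lemma \ref{L_Baire} applies again, and Point 4 is proved.

\subsection{Proof of Theorem \ref{T_ellipsoid}}

\subsubsection{Upper Bounds}

Suppose that $|\Psi|\geq c>0$. A finite sum $v=\sum_{t\geq n}b_{t}\psi^{(t)}$ satisfies $|v|_{2}\geq c|b|_{2}$ and $v_{j}=\sum_{t\geq n}b_{t}\psi_{t-j}$. Hence $\|\Pi Q_{n}\|\leq d_{n}/c$, and $|Q_{n}e_{j}|_{2}\leq s_{n-j}/c$ for $j\leq0$. In the same way, $\|\Pi^{\perp}P_{n}\|\leq d_{n}/c$, and $|P_{n}e_{k}|_{2}\leq s_{n+k}/c$ for $k\geq1$. Lemma \ref{L_main} gives Point 2 and the first statement in Point 1.

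If $\varphi\in\mathcal{E}_{0}$, then $\Psi$ is invertible in algebra (ii). It is therefore minimum phase, and $d_{n}\to0$. We also have $|v|_{2}\asymp|b|_{2}$ above, so that $r(n)=\|\Pi Q_{n}\|\asymp d_{n}$. Point 3 in Theorem \ref{T_main} completes the proof of Point 1.

If $\varphi\in\mathcal{E}_{\lambda}$ with $0<\lambda<1/2$, then $\Psi$ is in algebra (iii). Since $s_{k}$ is non-increasing and $p=1/\lambda>2$,
\[
\sum_{k\geq1}s_{k}^{p}\leq\sum_{m\geq0}\left(2^{2m\lambda}s_{2^{m}}^{2}\right)^{p/2}\leq\Big(\sum_{m\geq0}2^{2m\lambda}s_{2^{m}}^{2}\Big)^{p/2}\lesssim\Big(\sum_{k\geq1}k^{2\lambda}\psi_{k}^{2}\Big)^{p/2}<\infty.
\]
By Point 2, (\ref{E_tail}) implies strong mixing. This is the sufficiency in Point 3.

\subsubsection{Necessity of the Tail Condition}

Let $p=1/\lambda$ and $\bar{F}(x)=\Pr(|\eps|>x)$, and recall $\ell$ in (\ref{E_ell}). If (\ref{E_tail}) fails, the continuous function $\bar{F}\ell^{p}$ is unbounded. In what follows, $x\to\infty$ along points where this function attains its maximum over $[0,x]$. Set $D=8p$. Since $\ell(x)\leq D\ell(x/D)$,
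\begin{equation}
\bar{F}(x)\ell(x)^{p}\to\infty,\qquad\bar{F}(x/D)\leq D^{p}\bar{F}(x).\label{E_record}
\end{equation}
Passing to a subsequence and changing the sign of the innovations if needed, suppose that $\Pr(\eps>x)\geq\bar{F}(x)/2$. Fix $n$ and a small $\delta>0$, and define
\[
M=\Big\lfloor\frac{1}{4D^{p}\bar{F}(x)}\Big\rfloor,\qquad N=\lfloor M^{\lambda}\rfloor,\qquad\gamma=\frac{\delta}{M^{\lambda}\sqrt{N}},\qquad h(z)=\gamma z^{M}\sum_{i=0}^{N-1}z^{i}.
\]
The norm of $h$ in algebra (iii) is at most $3\delta$. We have $M\to\infty$, and $\ell(x)/M^{\lambda}\to\infty$ by (\ref{E_record}). In particular $\ln M\leq p\ln x$ eventually, so that
\begin{equation}
\frac{N\min\{1,\gamma^{2}x^{2}\}}{\ln M}\to\infty,\qquad\frac{N}{x^{2}}\leq M^{-\lambda}.\label{E_signal}
\end{equation}
For $1\leq t\leq M$, the process with filter $1+h$ is
\[
X_{t}=\eps_{t}+\gamma\Sigma_{t},\qquad\Sigma_{t}=\sum_{i=0}^{N-1}\eps_{t-M-i}.
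\]
The $\Sigma_{t}$'s involve at most $2M$ innovations, all of them in the past. Call a window any set of $N$ consecutive integers in $[n,M]$. Define two events in the past:
\begin{align*}
A_{0} & =\{\Sigma_{t}\leq x/4\text{ for all }1\leq t\leq M\},\\
A_{1} & =\{\Sigma_{t}\geq x/2\text{ for all }t\text{ in some window}\}.
\end{align*}
We show that both have probability bounded away from zero, and that the future can tell them apart.

By (\ref{E_record}), the probability that one of the innovations involved exceeds $x/D$ is at most $2MD^{p}\bar{F}(x)\leq1/2$. Off this event, $\Sigma_{t}$ equals the corresponding sum of the variables $\eps_{j}1\{\eps_{j}\leq x/D\}$. These have non-positive mean and second moment at most one. By Bennett's inequality and (\ref{E_signal}), their sum exceeds $x/4$ with probability at most $(4eDN/x^{2})^{D/4}=O(M^{-2})$. The union bound gives $\liminf\Pr(A_{0})\geq1/2$.

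For each $j\in[n-M,1-N]$, the times $t$ such that $\Sigma_{t}$ contains $\eps_{j}$ form a window. By Kolmogorov's maximal inequality, applied on each side of $j$, the probability that $\Sigma_{t}-\eps_{j}<-x/2$ somewhere in that window is at most $32N/x^{2}$. This event is independent of $\eps_{j}$. Hence the probability that it occurs for some $j$ with $\eps_{j}>x$ is at most $32M\bar{F}(x)N/x^{2}\to0$. There are $M(1+o(1))$ such indexes $j$, so that
\[
\liminf\Pr(A_{1})\geq\liminf\Pr(\eps_{j}>x\text{ for some such }j)\geq1-e^{-1/(8D^{p})}=:c_{1}.
\]

Let $m$ be the median of $F$. Let $B$ be the event that, in some window, more than half of the $X_{t}$'s exceed $m+3\gamma x/8$. This event depends only on $(X_{t})_{t\geq n}$. Given the past, the exceedances are independent. On $A_{0}$, each has probability at most $\Pr(\eps>m+\gamma x/8)$. On $A_{1}$, there is a window in which each has probability at least $\Pr(\eps>m-\gamma x/8)$. The density of $F$ is positive and continuous, so these two numbers differ from $1/2$ by at least a constant multiple of $\min\{1,\gamma x\}$. By Hoeffding's inequality and (\ref{E_signal}), the majority in such a window is on the wrong side with probability $o(1/M)$. Hence the conditional probability of $B$ given the past tends to zero uniformly on $A_{0}$, and to one uniformly on $A_{1}$. It follows that
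\[
\alpha_{1+h}(n)\geq\Pr(A_{1}\cap B)-\Pr(A_{1})\Pr(B)\geq\Pr(A_{1})\Pr(A_{0})-o(1)\geq\frac{c_{1}}{2}-o(1).
\]
The constant $c_{1}$ does not depend on $n$ or $\delta$. By Lemma \ref{L_Baire}, some invertible $\Psi$ in algebra (iii) gives a process that is not strongly mixing. Rescale so that $\Psi(0)=1$ and write $1/\Psi(z)=1-\sum_{k\geq1}\varphi_{k}z^{k}$. Then $\varphi\in\mathcal{E}_{\lambda}$, which completes the proof of Point 3.

\end{document}
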